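\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\e}{\varepsilon}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\dv}{\operatorname{div}}

\title{Sharp feasibility bounds for semi-definite relaxations of optimal control problems with oscillations and concentrations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Claeys, Henrion and Kru\v{z}\'{\i}k introduced a hierarchy of semi-definite relaxations for polynomial optimal control problems with unbounded controls, fixed endpoints and a compact state set. For coercive costs they proved convergence, without a rate, to the value of a linear program on measures. We show, under a weaker coercivity condition, that every feasible point of bounded cost in the relaxation of order $d$ yields a piecewise constant control whose cost is at most $O(1/d)$ larger and which violates the state and terminal constraints by $O(\log d/d)$ in the uniform norm. No controllability, constraint qualification or regularity of the value function is needed. The order $\log d/d$ is optimal among bounds that are uniform in the endpoints. For nonnegative costs without coercivity we add a penalty $\e_d$ on the mass. The penalized values converge to the infimum for all problems whose value is finite and stable under relaxation of the constraints if and only if $\e_d\to0$ and $\e_d\log d\to\infty$.
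\end{abstract}

\section{Introduction}

We study what a semi-definite relaxation of finite order says about an optimal control problem whose minimizing sequences may oscillate and concentrate. Two examples show the difficulties. The first is
\begin{equation}\label{ex1}
\begin{array}{ll}
\inf & \displaystyle\int_0^4 (u_1^4+u_2^4)\,dt\\[2mm]
\mbox{s.t.} & \dot y_1=u_1,\quad \dot y_2=y_1u_2^2,\quad |y|\le3,\\
& y(0)=(-2,0),\quad y(4)=(-2,h).
\end{array}
\end{equation}
For $h=0$ the value is zero. For $h>0$ the coordinate $y_1$ must become positive at some time, and the value is at least $4$. A relaxation of given order cannot distinguish these cases when $h$ is very small. An error bound that is uniform in $h$ must therefore allow some violation of the constraints, and the question is how much.

The second example is
\begin{equation}\label{ex2}
\begin{array}{ll}
\inf & \displaystyle\int_0^1 \beta(1-y^2)\,dt\\[2mm]
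\mbox{s.t.} & \dot y=y(u_1^2-u_2^2),\quad |y|\le1,\quad y(0)=y(1)=0,
\end{array}
\end{equation}
with $\beta\ge0$. Every trajectory stays at the origin, so the value is $\beta$. Large controls cost nothing, however, and we shall see that no relaxation gives a positive lower bound. Without coercivity the hierarchy has to be modified.

We treat both difficulties with one construction:
\begin{itemize}
\item A truncated moment sequence is turned into a density by a squared polynomial kernel with very small tails.
\item The smoothed flux is decomposed into curves by an explicit flow. The flow does not use time as its parameter, so jumps need no special treatment.
\item One curve is selected and corrected into a trajectory of the control system.
\end{itemize}

Moment relaxations for bounded controls were developed in \cite{LHPT}. Claeys, Henrion and Kru\v{z}\'{\i}k \cite{CHK} extended them to controls in $L^p$ by means of DiPerna--Majda measures. Their main theorem states that the values $p_d^*$ of the relaxations increase to the value $p_W^*$ of a linear program (LP) on measures. It assumes a coercive cost, and terms of degree $p$ in the control that do not depend on the state. They conjectured that $p_W^*$ is the value of their relaxed control problem, and left non-coercive problems open unless a bound on the control is supplied. State-dependent terms of degree $p$ were admitted in \cite{HKW}. The conjecture was addressed in \cite{SHKK} for scalar problems with $\dot y=u$ and a known $L^p$ bound on a minimizing sequence. These results are qualitative.

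Rates have been obtained for discounted problems with bounded controls and a regular value function: $O(1/\log\log d)$ in \cite{KHJ}, then $O(1/\log d)$, and polynomial rates under further assumptions, in \cite{STL}. Optimal degree bounds for Putinar's theorem were announced in \cite{BGH}. They concern one fixed polynomial, whereas the dual certificate of a control problem changes with $d$. Trajectories are recovered from moments in \cite{CS,MPWHL}, but to our knowledge without bounds on the cost and feasibility of a control obtained from a relaxation of finite order.

\subsection*{Contribution}

The data are polynomial, the state set is compact and $p$ is even, as in \cite[Section 4]{CHK}. Let $V(\eta)$ be the infimum of the cost over ordinary controls that violate the constraints by at most $\eta$.

Theorem~\ref{main} reconstructs a control from the relaxation of \cite{CHK}, under a weak coercivity condition. When $p_W^*$ is finite it gives, for large $d$,
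\begin{equation}\label{sandwich}
V\Big(C\,\frac{\log d}{d}\Big)-\frac Cd\ \le\ p_d^*\ \le\ p_W^*=\lim_{\eta\downarrow0}V(\eta).
\end{equation}
The order $\log d/d$ cannot be improved uniformly in the endpoints. H\"older stability of the value gives rates for $p_W^*-p_d^*$, and every exact rate $d^{-\alpha}$ with rational $\alpha\in(0,1)$ occurs.

Theorem~\ref{noncoercive} replaces coercivity by nonnegativity of the Lagrangian. It characterizes the penalties on the mass that restore convergence for all problems with a finite, stable value.

As a by-product, the conjecture of \cite{CHK} holds for polynomial data when the state set is convex. It can fail for a non-convex state set, and it holds again if jumps may follow curves. In the coercive case the last statement is close to what Vinter's theorem \cite{Vinter} gives after a change of time, and we claim little novelty for it.

Several tools are borrowed. The change of time is the graph completion of impulsive control \cite{BR}. Polynomial kernels are standard for static problems \cite{FF,LS}, squared kernels appear in \cite{GKV}, and reweighting pseudo-moments by squares is used for rounding in \cite{BKS}. The flow is that of Dacorogna and Moser \cite{DM}, which Santambrogio \cite{San} used to decompose vector fields into curves.

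\subsection*{Organization of the paper}

Section~\ref{prelim} sets up the problem and its relaxations. Section~\ref{sdp} proves the main theorem. Section~\ref{weak} identifies the value of the measure LP, and Section~\ref{ext} removes coercivity. The examples of Section~\ref{examples} establish the sharpness claims.

\subsection*{Notations}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_p$ and $|\cdot|_\infty$ for the $p$-norm and the maximum norm, and $s^\pm=\max(\pm s,0)$. Nonnegative measures and probability measures on a compact set $G$ form the sets $\mathcal M^+(G)$ and $\mathcal P(G)$. The letter $C$ denotes constants that may change between occurrences. Unless the endpoints are fixed, they do not depend on them, and they never depend on $d$ or on the moment sequence. Finally,
\[
\eta_d:=\frac{\log d}{d}.
\]

\section{Preliminaries}\label{prelim}

\subsection{Control problem}

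On $T=[t_0,t_f]$, with $t_0<t_f$, consider
\begin{equation}\label{ocp}
\begin{array}{ll}
\inf & J(u):=\displaystyle\int_T l(t,y,u)\,dt\\[2mm]
\mbox{s.t.} & \dot y=f(t,y,u),\quad y(t_0)=y_0,\quad y(t_f)=y_f,\\
& y(t)\in Y,\quad u\in L^p(T;\R^m).
\end{array}
\end{equation}
The following assumption is in force throughout.

\begin{assumption}\label{data}
The integer $p\ge2$ is even, and $l,f$ are polynomials of degree at most $p$ in $u$. The set $Y=\{y\in\R^n: g_i(y)\ge0,\ 1\le i\le n_Y\}$ is defined by polynomials, one of which is a ball constraint, and $y_0,y_f\in Y$.
\end{assumption}

A \emph{control} is a function $u\in L^p$ whose trajectory from $y_0$ exists on $T$. It need not satisfy the other constraints. Put
\[
\viol(u):=\max\Big\{|y(t_f)-y_f|,\ \max_{t\in T,\,i\le n_Y}g_i(y(t))^-\Big\},\qquad
V(\eta):=\inf_{\viol(u)\le\eta}J(u).
\]
Thus $V(0)$ is the value of \eqref{ocp}. It may exceed $V(0^+):=\lim_{\eta\downarrow0}V(\eta)$.

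\subsection{Relaxed arcs}

Let $x=(t,y)$, $x_0=(t_0,y_0)$ and $x_f=(t_f,y_f)$. As in \cite{CHK}, the map $u\mapsto(1,u)/(1+|u|_p^p)^{1/p}$ identifies $\R^m$ with the dense part $\{w_0>0\}$ of
\[
W:=\{w=(w_0,\dots,w_m):\ w_0\ge0,\ |w|_p=1\}.
\]
The homogenized data are the polynomials
\[
L(x,w):=w_0^p\,l\Big(x,\frac{w_1}{w_0},\dots,\frac{w_m}{w_0}\Big),\qquad
\hat f(x,w):=w_0^p\,f\Big(x,\frac{w_1}{w_0},\dots,\frac{w_m}{w_0}\Big),
\]
and we set $F:=(w_0^p,\hat f)$ and $\A v:=\nabla v\cdot F$ for $v\in\R[x]$.

\begin{definition}
A relaxed arc of length $S$ consists of a measurable family $\nu_s\in\mathcal P(W)$, $0\le s\le S$, and a solution $x(s)=(t(s),y(s))$ of
\[
\dot x(s)=\int_W F(x(s),w)\,\nu_s(dw),\qquad x(0)=x_0,\qquad t(S)=t_f.
\]
Its cost is $\int_0^S\!\int_W L(x(s),w)\,\nu_s(dw)\,ds$, and its violation is defined as for controls. It is admissible if its violation is zero. The infimum of the cost over admissible relaxed arcs is denoted by $p_R^*$.
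\end{definition}

The substitution $ds=(1+|u|_p^p)dt$ turns a control into a relaxed arc with the same cost and violation. Intervals on which $t(s)$ is constant describe jumps. We need two classical facts.

\begin{lemma}\label{chatter}
(i) For every relaxed arc there are piecewise constant controls whose costs, terminal states and violations converge to those of the arc.

(ii) If relaxed arcs have bounded lengths and violations tending to zero, then a subsequence of their costs converges to the cost of an admissible relaxed arc.
\end{lemma}

\begin{proof}
(i) By the chattering lemma \cite[Chapter IV]{Warga}, there are step functions $w^k:[0,S]\to W\cap\{w_0>0\}$ with $\delta_{w^k(s)}ds\to\nu_s\,ds$ weakly-star. Hence $\kappa_k:=(t_f-t_0)/\int_0^S(w_0^k)^p\,ds\to1$, and the solutions of $\dot x=\kappa_kF(x,w^k)$, $x(0)=x_0$, converge uniformly to the arc. Their first components increase strictly from $t_0$ to $t_f$. Taking these as independent variables gives the controls.

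(ii) Rescale the parameter to $[0,1]$. By the ball constraint the curves are uniformly bounded, hence uniformly Lipschitz. Extract a subsequence along which the lengths converge, the curves converge uniformly and the measures converge weakly-star, and pass to the limit.
\end{proof}

\subsection{Measure LP and moment hierarchy}

Let $\xi=(x,w)\in\R^N$, $N=n+m+2$, and $G=T\times Y\times W$. The weak problem of \cite{CHK} is
\begin{equation}\label{lp}
p_W^*:=\inf\big\{\langle L,\gamma\rangle:\ \gamma\in\mathcal M^+(G),\ \langle\A v,\gamma\rangle=v(x_f)-v(x_0)\ \ \forall v\in\R[x]\big\}.
\end{equation}
The set $G$ is described by polynomials $g_0=1,g_1,\dots,g_{n_G}$. They comprise the constraints defining $Y$ and $T$, the polynomials $w_0$ and $\pm(1-|w|_p^p)$, and a redundant ball constraint $R^2-|\xi|^2$. Let $\Gamma(x)$ be the largest of the numbers $g_i(x)^-$ over the constraints defining $Y$ and $T$.

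The relaxation of order $d$ optimizes over linear forms $\ell$ on the polynomials in $\xi$ of degree at most $2d$:
\begin{equation}\label{relax}
\begin{array}{rll}
p_d^*:=\inf & \ell(L)\\
\mbox{s.t.} & \ell(\A v)=v(x_f)-v(x_0) & \mbox{for monomials $v$ with }\deg\A v\le2d,\\
& \ell(g_iq^2)\ge0 & \mbox{for all $i,q$ with }\deg(g_iq^2)\le2d.
\end{array}
\end{equation}
The occupation measure of an admissible relaxed arc is feasible for \eqref{lp}. Together with Lemma~\ref{chatter}(i), this gives
\begin{equation}\label{easy}
p_d^*\le p_{d+1}^*\le p_W^*\le p_R^*\le V(0),\qquad V(0^+)\le p_R^*.
\end{equation}

Our coercivity condition, used only where stated, is the following.

\begin{assumption}\label{coercive}
There is $v_*\in\R[x]$ with $L-\A v_*>0$ on $G$.
\end{assumption}

If $l\ge\delta|u|_p^p-c$ on $T\times Y\times\R^m$ with $\delta>0$, it holds with $v_*=-(c+\delta)t$. This covers the setting of \cite{CHK}.

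\section{Semidefinite relaxations}\label{sdp}

In this section $d$ is large, $\ell$ is feasible for \eqref{relax}, and $M:=1+\ell(1)$.

\subsection{Smoothing the moments}

\begin{lemma}\label{cheb}
If $\deg h\le j\le d$, then $|\ell(h)|\le(2j+2)^NM\max_{[-R,R]^N}|h|$.
\end{lemma}

\begin{proof}
Let $s=\xi/R$ and let $T_\alpha=\prod_iT_{\alpha_i}(s_i)$ be a product of Chebyshev polynomials of total degree at most $d$. With the convention $U_{-1}=0$,
\[
1-T_\alpha^2=\sum_i(1-s_i^2)\,U_{\alpha_i-1}(s_i)^2\prod_{i'<i}T_{\alpha_{i'}}(s_{i'})^2.
\]
Each $1-s_i^2$ equals $1-|s|^2$ plus a sum of squares, so $\ell(T_\alpha^2)\le\ell(1)$. Since $\ell((1\pm T_\alpha)^2)\ge0$, we get $|\ell(T_\alpha)|\le\ell(1)$. Finally, $h$ has at most $(j+1)^N$ Chebyshev coefficients, each bounded by $2^N\max|h|$.
\end{proof}

Call a polynomial \emph{negligible} if it has degree at most $d$ and is bounded by $Cd^{-N-3}$ on $[-R,R]^N$. Its image under $\ell$ is then $O(Md^{-3})$.

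The kernel has two scales. Its standard deviation is $O(1/d)$, and it becomes negligible at distance $O(\eta_d)$.

\begin{lemma}\label{kernel}
There are a constant $C_0$, an even integer $r=O(\log d)$ and a squared univariate polynomial $k$, even and of degree at most $d/(2N)$, such that
\[
\int_{-R/2}^{R/2}k=1,\qquad \int_{-3R}^{3R}s^2k(s)\,ds\le\frac C{d^2},
\]
and, for $|s|\le3R$,
\[
k(s)\le Cd,\qquad k(s)\Big(\frac{s}{C_0\eta_d}\Big)^r\le Cd^{-2N-2}.
\]
\end{lemma}

\begin{proof}
For odd $j$, the function $\phi_j(s):=\sin(j\arcsin s)/(js)$ is an even polynomial of degree $j-1$. On $[-1,1]$ it satisfies
\begin{equation}\label{phi}
|\phi_j(s)|\le\min\{1,\,1/(j|s|)\},\qquad \phi_j(s)\ge1-j^2s^2.
\end{equation}
Let $r$ be the least even integer with $r\ge(2N+3)\log d$. Let $a$ and $b$ be the largest odd integers with $a\le d/(10N)$ and $b\le a/r$. Set
\[
k(s):=c_d\,\phi_a\big(s/(3R)\big)^4\,\phi_b\big(s/(3R)\big)^r,
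\]
where $c_d$ is fixed by the normalization. This is a square of degree at most $5a$. For $|s|\le3R/(2a)$ we have $k(s)\ge(3/4)^5c_d$ by \eqref{phi}, so $c_d\le Cd$. The bounds on $k$ and on its second moment follow from $k(s)\le Cd\min\{1,(d|s|)^{-4}\}$. Moreover $k(s)s^r\le c_d(3R/b)^r$. Since $1/b\le C\eta_d$, we can choose $C_0$ with $3R/(bC_0\eta_d)\le\exp(-1)$, which gives the last bound.
\end{proof}

Put $K(\xi)=\prod_{i=1}^Nk(\xi_i)$, and let $K_1(x)$ be the corresponding product over the $n+1$ coordinates of $x$. Lemma~\ref{kernel} gives
\begin{equation}\label{tail}
K(z)\Big(\frac{|z|_\infty}{C_0\eta_d}\Big)^r\le Cd^{-N-3}\qquad\mbox{for }|z|_\infty\le3R,
\end{equation}
and likewise for $K_1$. In particular both kernels are $O(d^{-N-3})$ where $C_0\eta_d\le|z|_\infty\le3R$.

Write $Q=[-2R,2R]^N=Q_1\times Q_2$ according to the splitting $\xi=(x,w)$. For $\zeta=(x',w')\in Q$ and a fixed polynomial $h$, define
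\[
\rho_h(\zeta):=\ell\big(K(\xi-\zeta)h(\xi)\big),\qquad \rho:=\rho_1,\qquad
\Phi(x'):=\ell\big(K_1(x-x')F(\xi)\big),
\]
where $\ell$ acts on the variable $\xi$. These functions are polynomials. Since $K$ is a square, $\rho\ge0$ and $\rho_{g_i}\ge0$. The linear constraints in \eqref{relax}, applied to $v=K_1(\cdot-x')$, give
\begin{equation}\label{div}
\dv\Phi=K_1(\cdot-x_0)-K_1(\cdot-x_f).
\end{equation}

\begin{lemma}\label{smooth}
With constants depending on $h$,
\begin{gather}
|\rho_h-h\rho|\le C\eta_d\,\rho+CMd^{-3}\quad\mbox{on }Q,\label{s1}\\
\Big|\int_Q\rho_h-\ell(h)\Big|\le CMd^{-3},\qquad \int_Q|\rho_h-h\rho|\le\frac{CM}d.\label{s2}
\end{gather}
Moreover $|\Phi(x')-\int_{Q_2}\rho_F(x',w')\,dw'|\le CMd^{-3}$ on $Q_1$, and $|\Phi(x')|\le CMd^{-3}$ for $3R/2\le|x'|_\infty\le2R$.
\end{lemma}

\begin{proof}
Let $c_h>0$ be a Lipschitz constant of $h$ on $Q$ for the maximum norm. Fix $\zeta$ and put $q(\xi)=(h(\xi)-h(\zeta))/(c_hC_0\eta_d)$. The univariate polynomials $1\pm s+s^r$ are nonnegative, hence sums of squares. So $K(\xi-\zeta)(1\pm q+q^r)$ is a sum of squares, of degree at most $d/2+r\deg h\le d$. It follows that
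\[
|\ell(K(\xi-\zeta)q)|\le\rho(\zeta)+\ell(K(\xi-\zeta)q^r).
\]
By \eqref{tail}, $K(\xi-\zeta)q^r$ is negligible. This proves \eqref{s1}.

For $\xi\in[-R,R]^N$, the cube $\xi-Q$ contains $Q_0:=[-R/2,R/2]^N$, over which $K$ has integral one. Outside $Q_0$ the tail bound applies. Hence $h(\xi)(\int_QK(\xi-\zeta)\,d\zeta-1)$ is negligible, which gives the first part of \eqref{s2}. The same argument in the variable $w'$ alone gives the first claim on $\Phi$. The second claim holds because $K_1(x-x')F(\xi)$ is negligible for such $x'$.

Positivity of $\ell$ on $K(\xi-\zeta)\big(1\pm d(h(\xi)-h(\zeta))\big)^2$ yields
\[
2\int_Q|\rho_h-h\rho|\le\frac1d\int_Q\rho+d\,\ell\Big(\int_QK(\xi-\zeta)(h(\xi)-h(\zeta))^2\,d\zeta\Big).
\]
Up to a negligible polynomial, the argument of $\ell$ equals $\int_{Q_0}K(z)(h(\xi)-h(\xi-z))^2dz$. This polynomial is $O(d^{-2})$ on $[-R,R]^N$, and its degree is at most $2\deg h$, independently of $d$. By Lemma~\ref{cheb} its image under $\ell$ is $O(Md^{-2})$. This completes the proof of \eqref{s2}.
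\end{proof}

\subsection{Decomposition into curves}

From now on we drop the primes. Fix a smooth function $\chi:\R^{n+1}\to[0,1]$, equal to one for $|x|_\infty\le3R/2$ and compactly supported in the interior of $Q_1$. By Lemma~\ref{smooth} we can choose $\tau=CMd^{-3}>0$ with $|\nabla\chi\cdot\Phi|\le\tau/2$. Let $\pi:Q_2\to W$ be a Borel nearest-point map. For $x\in Q_1$ define a density and a relaxed feedback by
\[
\sigma(x):=\tau+\int_{Q_2}\rho(x,w)\,dw,\qquad
\mu_x:=\frac1{\sigma(x)}\Big(\tau\delta_{(1,0,\dots,0)}+\int_{Q_2}\delta_{\pi(w)}\,\rho(x,w)\,dw\Big).
\]
Write $\bar h(x)=\int_Wh(x,w)\,\mu_x(dw)$. The continuous function
\[
E:=\Gamma+\Big|\frac{\chi\Phi}\sigma-\bar F\Big|
\]
measures the error in the state constraints and in the dynamics.

\begin{lemma}\label{defect}
We have $E\sigma\le C\eta_d\,\sigma+CMd^{-3}$ on $Q_1$. For each fixed polynomial $h$,
\[
\int_{Q_1}E\sigma\le\frac{CM}d,\qquad \Big|\int_{Q_1}\bar h\sigma-\ell(h)\Big|\le\frac{CM}d.
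\]
\end{lemma}

\begin{proof}
On $Q_2$ we have $|w-\pi(w)|\le C\big(w_0^-+\big|1-|w|_p^p\big|\big)$. This is clear when $|w|_p\le1/2$. Otherwise replace $w_0$ by $|w_0|$ and divide by $|w|_p$. Since $\rho_{g_i}\ge0$, we also have $g_i^-\rho\le|\rho_{g_i}-g_i\rho|$. Therefore
\[
\Gamma(x)\rho+|\rho_h-h(x,\pi(w))\rho|\le|\rho_h-h\rho|+C\sum_i|\rho_{g_i}-g_i\rho|.
\]
Integrate over $w$, for $h$ and for the components of $F$. Up to errors $O(\tau)$, the integrals of $\Gamma\rho$, $h(x,\pi(w))\rho$ and $\rho_F$ are $\Gamma\sigma$, $\bar h\sigma$ and $\chi\Phi$. Now \eqref{s1} gives the pointwise bound and \eqref{s2} gives the other two.
\end{proof}

Define on $Q_1$
\[
\omega_0:=\tau+\chi K_1(\cdot-x_0)+\nabla\chi\cdot\Phi,\qquad \omega_1:=\tau+\chi K_1(\cdot-x_f).
\]
Both functions are at least $\tau/2$, and $\int\omega_0\ge1$. By \eqref{div}, $\dv(\chi\Phi)=\omega_0-\omega_1$.

\begin{lemma}\label{flow}
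Let $X_z$ solve $\dot X=(\chi\Phi/\sigma)(X)$ with $X(0)=z\in Q_1$. There are times $S_z>0$, continuous in $z$, such that for every continuous $h$ on $Q_1$
\[
\int h(X_z(S_z))\,\omega_0(z)\,dz=\int h\,\omega_1,\qquad
\int\!\!\int_0^{S_z}h(X_z(s))\,ds\;\omega_0(z)\,dz=\int h\,\sigma.
\]
\end{lemma}

\begin{proof}
Let $\omega_\theta=(1-\theta)\omega_0+\theta\omega_1$ for $0\le\theta\le1$. Then $\partial_\theta\omega_\theta+\dv(\chi\Phi)=0$. The field $\chi\Phi/\omega_\theta$ is smooth and compactly supported in the interior of $Q_1$, so its flow $\Psi_\theta$ transports $\omega_0$ to $\omega_\theta$. The change of parameter $ds=(\sigma/\omega_\theta)(\Psi_\theta(z))\,d\theta$ turns $\theta\mapsto\Psi_\theta(z)$ into $X_z$. Let $S_z$ be the value of $s$ at $\theta=1$. The first identity follows at once. The left side of the second equals $\int_0^1\!\int h\,(\sigma/\omega_\theta)\,\omega_\theta\,dx\,d\theta$.
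\end{proof}

\subsection{Reconstruction of a control}

The next proposition tracks the dependence on a coercivity margin $\e$, which Section~\ref{ext} requires.

\begin{proposition}\label{round}
Let $L_0$ be a polynomial that is nonnegative on $G$. There is a constant $C_*$ with the following property. Let $d\ge3$, let $\ell$ be feasible for \eqref{relax}, and let $0<\e\le1\le\Lambda$. Put
\[
c=\ell(L_0+\e),\qquad B=\frac{1+c^+}\e,\qquad H=\exp(C_*B).
\]
If $H\Lambda\eta_d\le1$, there is a relaxed arc with violation at most $H\eta_d$ and
\begin{equation}\label{roundcost}
\int_0^S\!\!\int_W(L_0+\e)\,d\nu_s\,ds+\Lambda|x(S)-x_f|\le c+\frac{H\Lambda}d.
\end{equation}
\end{proposition}

\begin{proof}
We fix $C_*\ge1$ at the end. The hypothesis gives $C_*/\e\le\log d$. Hence $\e\ge1/\log d$, and $d$ is as large as we need.

\emph{Step 1: the mass.} Let $\bar\eta=C\eta_d$, with $C\ge\sqrt N\,C_0$ so large that Lemma~\ref{defect} gives
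\begin{equation}\label{excess}
(E-\bar\eta)^+\sigma\le CMd^{-3}.
\end{equation}
On $Q_1\times W$, the continuous semialgebraic function $L_0^-$ vanishes wherever $\Gamma$ does. By the \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR}, $L_0^-\le C\Gamma^\vartheta$ there for some $\vartheta>0$. For large $d$ it follows that $\bar L_0\ge-C\bar\eta^\vartheta\ge-\e/2$ where $E\le2\bar\eta$. Elsewhere $\bar L_0\ge-C\ge-d^2(E-\bar\eta)/2$. Thus
\begin{equation}\label{positive}
\bar L_0+\frac\e2+\frac{d^2}2(E-\bar\eta)^+\ge0\quad\mbox{on }Q_1.
\end{equation}
Integrating against $\sigma$ gives $\e\,\ell(1)/2\le c+CM/d$. As $C/d\le\e/4$, we obtain $M\le4B$.

\emph{Step 2: choice of a curve.} Let $1\le\lambda\le1/\eta_d$. The constants below do not depend on $\lambda$. Put $\psi(s)=\lambda s+d^2(s-\bar\eta)^+$ and
\[
\mathcal J(z):=\psi(|z-x_0|)+\psi(|X_z(S_z)-x_f|)+\int_0^{S_z}\big(\bar L_0+\e+\psi(E)\big)(X_z(s))\,ds.
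\]
This function is continuous, and it is nonnegative by \eqref{positive}. We integrate it against $\omega_0$ using Lemma~\ref{flow}. The first two terms contribute at most $C\lambda M/d$, by the second moment bound in Lemma~\ref{kernel}, the tail bound \eqref{tail} and $d^2\tau\le CM/d$. The last term contributes at most $c+C\lambda M/d$, by Lemma~\ref{defect} and \eqref{excess}. Since $\int\omega_0\ge1$, a minimizer $z$ of $\mathcal J$ satisfies
\begin{equation}\label{select}
\mathcal J(z)\le c+C\lambda B/d\le C\e B,
\end{equation}
where we used $\lambda/d\le1/\log d\le\e$.

Write $X=X_z$ and $S=S_z$, and set
\begin{align*}
D&:=|z-x_0|+|X(S)-x_f|+\int_0^SE(X)\,ds,\\
D_+&:=(|z-x_0|-\bar\eta)^++(|X(S)-x_f|-\bar\eta)^++\int_0^S(E(X)-\bar\eta)^+ds.
\end{align*}
By \eqref{positive}, $\e S+d^2D_+\le2\mathcal J(z)$. Also $D\le(2+S)\bar\eta+D_+$. Hence \eqref{select} gives
\begin{gather}
S\le CB,\qquad D_+\le CBd^{-2},\qquad D\le CB\eta_d,\label{curve1}\\
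\int_0^S(\bar L_0(X)+\e)\,ds+\lambda D\le c+C\lambda B/d.\label{curve2}
\end{gather}

\emph{Step 3: the state constraints.} Since $|\dot X|\le C+(E(X)-\bar\eta)^+$, we have $|X(s)-X(s')|\le C|s-s'|+D_+$. If $s\le1/d$, then $X(s)$ is within $CB\eta_d$ of $x_0$, where $\Gamma$ vanishes. If $s>1/d$, some $s'\in[s-1/d,s]$ satisfies $\Gamma(X(s'))\le E(X(s'))\le\bar\eta+dD_+$. As $\Gamma$ is locally Lipschitz, in both cases
\begin{equation}\label{curve3}
\Gamma(X(s))\le CB\eta_d.
\end{equation}

\emph{Step 4: correction.} Let $\nu_s=\mu_{X(s)}$ and $I=\int_0^S\!\int w_0^p\,d\nu_s\,ds$. The first component of the equation for $X$ shows that $|I-(t_f-t_0)|\le D$. For large $C_*$, \eqref{curve1} and the hypothesis make $D$ small, so $\kappa:=(t_f-t_0)/I$ satisfies $|\kappa-1|\le CD\le1/2$. Solve
\[
\dot x=\kappa\int_WF(x,w)\,\nu_s(dw),\qquad x(0)=x_0.
\]
As long as $|x-X|\le1$, we have $|\dot x-\dot X|\le C|x-X|+CD+E(X)$. Gronwall's lemma and $S\le CB$ give $|x-X|\le\exp(CB)D$. For large $C_*$ this is less than one, so the solution exists and obeys the bound on all of $[0,S]$.

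By the choice of $\kappa$, its first component ends at $t_f$. After multiplying the parameter by $\kappa$ we therefore have a relaxed arc. There is $H_0=\exp(CB)$ such that its terminal error is at most $H_0D$, and its integral of $L_0+\e$ exceeds the integral in \eqref{curve2} by at most $H_0D$. By \eqref{curve3}, its violation is at most $CB\eta_d+H_0D\le CBH_0\eta_d$.

Take $\lambda=2H_0\Lambda$. Then \eqref{curve2} bounds the left side of \eqref{roundcost} by $c+CBH_0\Lambda/d$. It remains to choose $C_*$ so large that $H$ dominates $2H_0$ and the factors $CBH_0$ above. This also ensures $\lambda\le H\Lambda\le1/\eta_d$.
\end{proof}

\begin{theorem}\label{main}
Let Assumptions~\ref{data} and~\ref{coercive} hold and let $c_0\in\R$. There are constants $C$ and $d_0$, independent of $y_0,y_f\in Y$, with the following property. If $d\ge d_0$ and $\ell$ is feasible for \eqref{relax} with $\ell(L)\le c_0$, then there is a piecewise constant control $u$ with
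\[
J(u)\le\ell(L)+\frac Cd,\qquad \viol(u)\le C\,\frac{\log d}d.
\]
More generally, for each $1\le\Lambda\le d/\log^2d$ there is a piecewise constant control with the same bound on the violation and
\begin{equation}\label{weighted}
J(u)+\Lambda|y(t_f)-y_f|\le\ell(L)+\frac{C\Lambda}d.
\end{equation}
\end{theorem}

\begin{proof}
Fix $\e\in(0,1]$ such that $L_0:=L-\A v_*-\e\ge0$ on $G$. In Proposition~\ref{round} we then have $c=\ell(L)-v_*(x_f)+v_*(x_0)$, so $H$ is bounded by a constant. Let $C'$ be a Lipschitz constant of $v_*$ on the unit neighbourhood of $T\times Y$. For large $d$ the proposition applies with $\Lambda+C'$ in place of $\Lambda$. The cost of the resulting arc is its integral of $L_0+\e$ plus $v_*(x(S))-v_*(x_0)$, and $v_*(x(S))\le v_*(x_f)+C'|x(S)-x_f|$. So the arc satisfies \eqref{weighted} and the bound on the violation. By Lemma~\ref{chatter}(i) it can be replaced by a piecewise constant control, with errors at most $1/d$ in cost, terminal state and violation.
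\end{proof}

\subsection{Convergence of the values}

\begin{corollary}\label{conv}
Under Assumptions~\ref{data} and~\ref{coercive},
\[
\lim_{d\to\infty}p_d^*=p_W^*=p_R^*=V(0^+)\in\R\cup\{+\infty\}.
\]
If this value is finite, then \eqref{sandwich} holds for all large $d$.
\end{corollary}

\begin{proof}
By compactness there is $\delta>0$ with $L-\A v_*\ge\delta$ on $\{\Gamma\le\delta\}\times W$. Hence every relaxed arc of length $S$ and violation at most $\delta$ satisfies
\begin{equation}\label{length}
\mbox{cost}\ \ge\ \delta S-C.
\end{equation}
Lemma~\ref{chatter}(ii) now gives $-\infty<p_R^*\le V(0^+)$. If $p_d^*\to+\infty$, we conclude by \eqref{easy}. Otherwise choose $c_0>\sup_dp_d^*$ in Theorem~\ref{main}. Taking the infimum over $\ell$ gives $V(C\eta_d)\le p_d^*+C/d$. Thus $V(0^+)\le\lim p_d^*$, and \eqref{easy} closes the chain.
\end{proof}

\begin{corollary}\label{rates}
Let Assumptions~\ref{data} and~\ref{coercive} hold. Fix endpoints with $p_W^*<\infty$, and let $0<\alpha\le1$ and $c>0$.

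(i) If $V(\eta)\ge p_W^*-c\eta^\alpha$ for small $\eta>0$, then $p_W^*-p_d^*=O((\log d/d)^\alpha)$.

(ii) If $J(u)\ge p_W^*-c|y(t_f)-y_f|^\alpha$ for all controls of small violation, then $p_W^*-p_d^*=O(d^{-\alpha})$.
\end{corollary}

\begin{proof}
Part (i) follows from \eqref{sandwich}. For (ii), use \eqref{weighted} with $\Lambda=(1+c)d^{1-\alpha}$, together with $s^\alpha\le d^{-\alpha}(1+ds)$ for $s\ge0$.
\end{proof}

\begin{remark}\rm
Part (i) applies with $\alpha=1$ to coercive variational problems with regular obstacles, without any convexity. Let $f=u$, $V(0)<\infty$ and $g_i(y_0),g_i(y_f)>0$ for $i\le n_Y$. Assume that at each point of $Y$ some vector has positive scalar product with the gradients of all active constraints. A partition of unity gives a smooth field $b$, zero near $y_0$ and $y_f$, with $\nabla g_i\cdot b>1$ on $Y\cap\{g_i=0\}$. Let $\varphi$ be a smooth cutoff equal to one near $y_f$ and supported where all these $g_i$ are positive. If $y$ has violation at most $\eta$ and $\eta$ is small, then
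\[
y+2\eta\,b(y)+\frac{t-t_0}{t_f-t_0}\,\varphi(y)\,(y_f-y(t_f))
\]
satisfies all constraints, and its derivative is $u+O(\eta)(1+|u|)$. With \eqref{length} this gives $V(0)\le V(\eta)+C\eta$. Hence $0\le V(0)-p_d^*=O(\log d/d)$.
\end{remark}

\section{Weak linear program}\label{weak}

The equality between the measure LP and the problem on relaxed arcs does not need coercivity.

\begin{theorem}\label{nogap}
Under Assumption~\ref{data}, if $p_W^*>-\infty$ then $p_W^*=p_R^*$.
\end{theorem}

\begin{proof}
By \eqref{easy} we may suppose that $p_W^*$ is finite. If $\gamma\in\mathcal P(G)$ annihilates every $\A v$, then its positive multiples can be added to a feasible measure, so $\langle L,\gamma\rangle\ge0$. The minimax theorem on the compact convex set $\mathcal P(G)$ gives
\[
\sup_{v\in\R[x]}\min_G(L-\A v)=\min_{\gamma\in\mathcal P(G)}\sup_{v\in\R[x]}\langle L-\A v,\gamma\rangle\ge0.
\]
For $\e>0$, the Lagrangian $l+\e(1+|u|_p^p)$ has homogenization $L+\e$ on $G$, so it satisfies Assumption~\ref{coercive}. By Corollary~\ref{conv} the two values agree for this Lagrangian. Take the infimum over $\e>0$ on both sides. Each measure has finite mass and each arc has finite length, so the result is $p_W^*=p_R^*$.
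\end{proof}

To compare with the conjecture of \cite{CHK}, assume as there that
\begin{equation}\label{struct}
L(t,y,w)\mbox{ and }\hat f(t,y,w)\mbox{ do not depend on }y\in Y\mbox{ when }w_0=0.
\end{equation}
A DiPerna--Majda measure on $T\times W$ is a weak-star limit $\varrho$ of measures $(1+|u^k|_p^p)\,\delta_{w^k(t)}\,dt$, where $w^k(t)\in W$ represents $u^k(t)$. The strong problem of \cite{CHK} minimizes $\int L(t,\bar y(t),w)\,d\varrho$ over such measures and over $\bar y:T\to Y$ satisfying
\[
\bar y(t')=y_0+\int_{[t_0,t']\times W}\hat f(t,\bar y(t),w)\,d\varrho,\qquad \bar y(t_f)=y_f.
\]
A jump at time $t$ is driven by the single conditional measure of $\varrho$ at $t$. By \eqref{struct} it follows a segment, and this segment is required to lie in $Y$. The value $p_S^*$ of this problem satisfies $p_W^*\le p_S^*$ by \cite[Section 3.1]{CHK}, where equality is conjectured.

\begin{corollary}\label{strong}
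If Assumption~\ref{data} and \eqref{struct} hold, $Y$ is convex and $p_W^*>-\infty$, then $p_W^*=p_S^*$.
\end{corollary}

\begin{proof}
Take an admissible relaxed arc, and let $\varrho$ be the image of $\nu_s(dw)\,ds$ under $(s,w)\mapsto(t(s),w)$. It is generated by the controls constructed in Lemma~\ref{chatter}(i). Put $\bar y(t')=y(\max\{s:t(s)\le t'\})$. Then $\bar y(t(s))=y(s)$ outside the countably many intervals on which $t(s)$ is constant. For almost every $s$ in these intervals, $\nu_s$ is carried by $\{w_0=0\}$. By \eqref{struct} we may thus replace $y(s)$ by $\bar y(t(s))$ in the dynamics and in the cost. The jump segments lie in $Y$ by convexity. Hence $p_S^*\le p_R^*$, and Theorem~\ref{nogap} applies.
\end{proof}

\section{Extensions}\label{ext}

We now suppose only that $l\ge0$ on $T\times Y\times\R^m$, with no bound on the norm of the control. Let $p_d^*(\e)$ be the value of \eqref{relax} with objective $\ell(L)+\e\,\ell(1)$. Call problem \eqref{ocp} \emph{stable} if $V(0^+)=V(0)<\infty$.

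\begin{theorem}\label{noncoercive}
For a sequence $\e_d\ge0$ the following are equivalent:

(a) $\e_d\to0$ and $\e_d\log d\to\infty$;

(b) $p_d^*(\e_d)\to V(0)$ for every stable problem that satisfies Assumption~\ref{data} and $l\ge0$.

\noindent If (a) holds, then every problem with Assumption~\ref{data}, $l\ge0$ and $p_W^*<\infty$, stable or not, satisfies
\begin{equation}\label{nc}
V(d^{-1+o(1)})-d^{-1+o(1)}\le p_d^*(\e_d)\le p_W^*+o(1).
\end{equation}
\end{theorem}

\begin{proof}
Assume (a). Every $\gamma$ feasible for \eqref{lp} gives $p_d^*(\e_d)\le\langle L,\gamma\rangle+\e_d\gamma(G)$, which proves the upper bound. Let $\ell$ be feasible with $\ell(L+\e_d)\le p_W^*+1$. In Proposition~\ref{round} take $L_0=L$, $\e=\e_d$ and $\Lambda=1$. Then $B=o(\log d)$ and $H=d^{o(1)}$, uniformly in $\ell$, so the proposition applies for large $d$. With Lemma~\ref{chatter}(i) it gives a control of violation at most $2H\eta_d$ and cost at most $\ell(L+\e_d)+2H/d$. This proves \eqref{nc}. Since $p_W^*\le V(0)$, (b) follows. The converse is proved in Section~\ref{expen}.
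\end{proof}

The theorem covers Weierstrass' problem of minimizing $\int_{-1}^1t^2u^2\,dt$ with $\dot y=u$, $y(\pm1)=\pm1$ and $|y|\le1$, for which $V\equiv0$. Up to a sign constraint on $u$ that does not affect the infimum, this is the example of \cite[Section 6.4]{CHK} that falls outside the theory of that paper.

\section{Examples}\label{examples}

Call $v\in\R[x]$ a \emph{subsolution} if $\A v\le L$ on $G$. The increment of a subsolution along a piece of trajectory in $Y$ is at most the cost of that piece. In the first three examples no cancellation occurs when $\A$ is applied to a monomial. The monomials tested in \eqref{relax} then have degree at most $2d$, and the next lemma applies.

\begin{lemma}\label{dual}
Let Assumption~\ref{coercive} hold with $\deg v_*\le2d$, and let all monomials tested in \eqref{relax} have degree at most $2d$. Then $p_d^*$ is at most the supremum of $v(x_f)-v(x_0)$ over subsolutions of degree at most $2d$.
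\end{lemma}

\begin{proof}
Suppose that the supremum is finite. Since $v_*$ is a Slater point, the constraint $\A v\le L$ has a Lagrange multiplier $\gamma\in\mathcal M^+(G)$. It satisfies $\langle\A v,\gamma\rangle=v(x_f)-v(x_0)$ whenever $\deg v\le2d$, and $\langle L,\gamma\rangle$ equals the supremum. Integration against $\gamma$ is feasible for \eqref{relax}.
\end{proof}

We also use the polynomial inequalities of Bernstein, Markov and Chebyshev \cite{DL}.

\subsection{The logarithm is necessary}

Problem \eqref{ex1}, with $p=4$, satisfies our assumptions and those of \cite{CHK}.

\begin{proposition}
Let $h=10^{-3}\eta_d$ in \eqref{ex1}. For large $d$ we have $p_d^*\le4-d^{-1/4}$, while every control with $\viol(u)<h$ has $J(u)\ge4-4h$.
\end{proposition}

So the violation in Theorem~\ref{main} cannot be $o(\log d/d)$, even if the excess cost $C/d$ is weakened to $d^{-1/4}/2$.

\begin{proof}
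If $\viol(u)<h$, then $y_2(4)>0$, so $y_1$ is positive at some time. Hence $\int|u_1|\ge4-h$, and Jensen's inequality gives $J(u)\ge4(1-h/4)^4\ge4-4h$.

Next we bound the cost of reaching the point $(3,-1,s)$ from $x_0$, for $|s|\le1$. If $s\le0$, take $u_1=1/3$ and $u_2^2=-2s/9$, at cost at most $1$. If $s>0$, let $y_1$ be piecewise affine with values $-2,\sqrt s,-1$ at times $0,2,3$. The set $\{y_1>0\}$ has length between $\sqrt s$ and $2\sqrt s$, and $\int y_1^+\ge s/2$. A constant $u_2^2\le2$ on this set, with $u_2=0$ elsewhere, achieves $y_2(3)=s$. The cost is at most $3+C\sqrt s$.

From $(3,-1,s)$ with $s\ge h$, the control $u_1=-1$, $u_2^2=2(s-h)/3$ reaches $x_f$ at cost at most $1+(s-h)^2$. If $s<h$, we reach $x_f$ at bounded cost by steering $y_1$ to $1$ at time $7/2$ and using $u_2$ only where $y_1>0$. All these trajectories stay in $Y$.

Suppose that a subsolution of degree at most $2d$ has $v(x_0)=0$ and $v(x_f)\ge4-d^{-1/4}$. By the bounds above, $P(s):=v(3,-1,s)-3$ satisfies, for large $d$,
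\[
P(0)\le-2,\qquad |P|\le C\mbox{ on }[-1,1],\qquad |P|\le2d^{-1/4}\mbox{ on }[h,2h].
\]
Bernstein's growth estimate gives $|P(z)|\le C(|z|+\sqrt{1+|z|^2})^{2d}\le C\exp(2d|z|)$ for complex $z$. Thus $|P|\le Cd^{0.08}$ on the disc $|z|\le40h$. By Cauchy's estimates, the Taylor polynomial $P_j$ of degree $j$ at zero differs from $P$ by at most $Cd^{0.08}20^{-j}$ on $[h,2h]$. Chebyshev's inequality, with $T_j(3)\le6^j$, now yields
\[
2\le|P_j(0)|\le6^j\big(2d^{-1/4}+Cd^{0.08}20^{-j}\big).
\]
For $j=\lfloor(\log d)/10\rfloor$ the right side is at most $2d^{-0.07}+Cd^{-0.04}$, a contradiction for large $d$. Lemma~\ref{dual} concludes the proof.
\end{proof}

\subsection{Exact rates for fixed endpoints}

Write a rational $\alpha\in(0,1)$ as $p/q$ with $p,q$ even, and consider
\begin{equation}\label{ex3}
\begin{array}{ll}
\inf & \displaystyle\int_0^1\big(u_1^p+\beta(u_2^p-y_1^p)\big)\,dt\\[2mm]
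\mbox{s.t.} & \dot y=(u_1,\ u_2,\ y_1^q-y_2^q),\quad |y|\le1,\quad y(0)=y(1)=0.
\end{array}
\end{equation}
Let $\varphi(t)=\min(t,\frac12-t)$, and fix $\beta$ with $\beta\int_0^{1/2}\varphi^p>1/2$.

\begin{proposition}
In \eqref{ex3}, $p_W^*=V(0)=0$ and $cd^{-\alpha}\le p_W^*-p_d^*\le Cd^{-\alpha}$ for some $c>0$ and all large $d$.
\end{proposition}

\begin{proof}
Every control satisfies
\[
\int y_1^p\le\Big(\int y_2^q+y_3(1)\Big)^\alpha\le\max|y_2|^p+|y_3(1)|^\alpha\le\int u_2^p+|y_3(1)|^\alpha,
\]
so $J(u)\ge-\beta|y_3(1)|^\alpha$. Since $u=0$ is admissible, Corollaries~\ref{conv} and~\ref{rates}(ii) give the value and the upper bound.

On a time interval of length $1/2$, the choice $(y_1,y_2)=(a\varphi,0)$ raises $y_3$ by $s=a^q\int\varphi^q$ at cost $-c_1s^\alpha$, where $c_1>0$. The choice $(0,a\varphi)$ lowers $y_3$ by $s$ at cost $Cs^\alpha$. Let $v$ be a subsolution of degree at most $2d$ with $v(x_0)=0$ and $v(x_f)=-\kappa$, where $\kappa\le d^{-\alpha}$. For a small fixed $s_0>0$, the polynomial $P(s):=v(\frac12,0,0,s)$ then satisfies
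\[
P(0)\ge-\kappa,\qquad P(s)\le-c_1s^\alpha\mbox{ on }[0,s_0],\qquad |P(s)|\le d^{-\alpha}+C|s|^\alpha\mbox{ on }[-s_0,s_0].
\]
By \eqref{phi} and $|s|^\alpha\le d^{-\alpha}(1+d|s|)$, the polynomial $\tilde P(s):=P(s)\phi_{2d+1}(s/s_0)$ is $O(d^{-\alpha})$ on $[-s_0,s_0]$. Its degree is at most $4d$, so Bernstein's inequality gives $|\tilde P'|\le Cd^{1-\alpha}$ on $[-s_0/2,s_0/2]$. For small $\theta>0$ the factor $\phi_{2d+1}$ is at least $1/2$ at $s=\theta/d$, whence
\[
-\kappa-C\theta d^{-\alpha}\le\tilde P(\theta/d)\le-\tfrac12c_1\theta^\alpha d^{-\alpha}.
\]
As $\alpha<1$, a small fixed $\theta$ gives $\kappa\ge cd^{-\alpha}$ with $0<c\le1$. Lemma~\ref{dual} gives the lower bound.
\end{proof}

In this example a control with $J(u)\le p_d^*+C/d$ must have terminal error at least of order $1/d$. So even for fixed endpoints, the violation in Theorem~\ref{main} could be improved by at most the logarithm.

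\subsection{Non-coercive problem}\label{expen}

We prove that (b) implies (a) in Theorem~\ref{noncoercive}. Problem \eqref{ex2}, with $p=2$, has $V\equiv\beta$ and is therefore stable. For $\beta=0$ we have $p_d^*(\e)\ge\e$, because $\ell(1)\ge\ell(w_0^2)=1$. So (b) forces $\e_d\to0$.

Now let $\beta\ge0$ and $\e>0$, and let $v$ have degree at most $2d$ and satisfy $\A v\le L+\e$ on $G$. Taking for $w$ the three coordinate vectors gives $\partial_tv(t,1)\le\e$ and $|y\,\partial_yv|\le\e$. The polynomial $y\,\partial_yv$ vanishes at $y=0$, so Markov's inequality yields $|\partial_yv|\le\e\min\{4d^2,1/|y|\}$. Hence $|v(t,1)-v(t,0)|\le\e(1+2\log(2d))$. Going from $(0,0)$ to $(1,0)$ through $(0,1)$ and $(1,1)$, and applying Lemma~\ref{dual} to $L+\e$, we obtain
\[
p_d^*(\e)\le\e\,(3+4\log(2d)).
\]
By monotonicity this also holds for $\e=0$, so the unpenalized bounds are never positive. The right side does not depend on $\beta$. If $\e_d\log d$ is bounded along a subsequence, then (b) fails for large $\beta$. This completes the proof of Theorem~\ref{noncoercive}.

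\subsection{A jump around a corner}

Convexity cannot be dropped from Corollary~\ref{strong}. Take $T=[0,1]$, $p=2$ and
\begin{gather*}
l=u_1^2+u_2^2,\qquad f=\big(u_1^2,\ u_2^2,\ y_1(1-y_2)\big),\\
Y=\{y\in[0,1]^3:(1-y_1)y_2=0\},\qquad y_0=0,\qquad y_f=(1,1,0).
\end{gather*}
The cost is coercive and \eqref{struct} holds. A relaxed arc can move $y_1$ and then $y_2$ from $0$ to $1$ at time zero, and wait afterwards. The test function $y_1+y_2$ shows that every feasible measure has cost $2$. Hence $p_W^*=p_R^*=2$.

In the strong problem, $y_3(1)=0$ forces $y_1(1-y_2)=0$ almost everywhere. With the state constraint, this leaves only the values $(0,0)$ and $(1,1)$ for $(y_1,y_2)$. Both coordinates are nondecreasing, so they jump together exactly once. The midpoint of that jump is outside $Y$. Therefore $p_S^*=+\infty$.

\end{document}
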